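# A SHORT PROOF OF THE OPTIMAL RATES OF CONVERGENCE FOR LOCAL MEDIANS

Claude

*Autonomous unpublished manuscript*

Truong (1989) showed that local medians estimate a Lipschitz conditional median function of $d$ variables at the rate $n^{-1/(2+d)}$, pointwise and in $L^q$ $(1\le q<\infty)$, and at the rate $(n^{-1}\log n)^{1/(2+d)}$ in $L^\infty$. We derive all three results from one elementary inequality, under the original conditions and with a fixed constant in both global bounds. The proof does not condition on the design, estimate the number of observations in a window, or use empirical process theory.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Local median, conditional median function, rate of convergence, Chernoff bound.

## 1. Introduction

Suppose that $n$ independent copies of $(\mathbf X,Y)\in\mathbf R^d\times\mathbf R$ are observed and that $\theta(\mathbf x)=\operatorname{med}(Y\mid\mathbf X=\mathbf x)$ is to be estimated. The local median at $\mathbf x$ is the median of the responses whose covariates fall in a small ball, or window, about $\mathbf x$. Truong (1989) proved that for Lipschitz $\theta$ it attains the optimal pointwise, $L^q$ and $L^\infty$ rates, with no moment condition on $Y$. This settled the Lipschitz case of a question of Stone (1982). The purpose of this note is to simplify the proof.

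Truong's argument applies Hoeffding's inequality conditionally on the design, so the random numbers of observations in the windows must be controlled separately. This is done by Bernstein's inequality at a single point and by Theorem 12.2 of Breiman, Friedman, Olshen and Stone (1984) uniformly. The $L^q$ result then takes a truncation of the responses, a second tail estimate and a conditional variance calculation.

Related uniform rates had been obtained by Härdle and Luckhaus (1984). Later work covers time series [Truong and Stone (1992)] and smoother quantile functions [Chaudhuri (1991a, b), Guerre and Sabbah (2012)]. The last of these papers obtains global rates in the $O_p$ sense from a uniform Bahadur representation, under stronger conditions on the densities. For local averages there is now a short route to the $L^\infty$ rate: condition on the design, count the subsets of the sample cut out by windows, and compare the empirical and true masses of all windows by a Vapnik–Chervonenkis inequality. See Kpotufe (2011), Jiang (2019) and Bettinger, Portier and Saumard (2026). That route can be adapted to medians, but it rests on two uniformity results, and its logarithmic factor leaves the $L^q$ rate to a separate argument.

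In the proof below, each observation receives a score of $-1$, $0$ or $1$. A large error anywhere near a given point forces the total score to be nonnegative, although the mean score is negative. Observations near the edge of the window are simply given the unfavorable score $1$, so they never have to be counted. Since an observation lies in at most one of several disjoint windows, the same calculation gives a product bound for the errors at several points. The case of one point yields the pointwise and $L^\infty$ rates, and integrating the product bound yields the $L^q$ rate.

Several ingredients are borrowed. Enclosing nearby windows between an inner and an outer ball, and separating close from distant points in the $L^q$ calculation, are both in Truong (1989). Expressing the deviation of a sample quantile through the sign of a sum is classical; Plassier et al. (2025, Appendix B.7) do so without conditioning for a kernel quantile estimator at one point. The exponential method is that of Chernoff (1952), and the product form reflects the familiar negative dependence of multinomial counts [Joag-Dev and Proschan (1983)]. The contribution here is their combination in Lemma 1, which I have not found elsewhere, and the deduction of all three theorems from it. None of the cited results is used in the proofs.

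Section 2 gives the conditions and the theorems, and Section 3 proves them.

## 2. Statement of results

Write $B(\mathbf x,\rho)$ for the closed Euclidean ball with center $\mathbf x$ and radius $\rho$, and $v_d$ for the volume of the unit ball. Fix a bounded open neighborhood $U$ of the origin in $\mathbf R^d$ and positive bandwidths $\delta_n\to0$. For the sample $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$, define

$$I_n(\mathbf x)=\{i:\mathbf X_i\in B(\mathbf x,\delta_n)\},\qquad \hat\theta_n(\mathbf x)=\operatorname{med}\{Y_i:i\in I_n(\mathbf x)\}.$$

The median of an even number of values is the midpoint of the two central ones. If $I_n(\mathbf x)$ is empty, put $\hat\theta_n(\mathbf x)=0$; this choice plays no role. The probability space is taken to be complete, so that the suprema below are measurable.

The assumptions are those of Truong (1989). The first limits the variation of $\theta$ over a window.

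**CONDITION 1.** For some $M_0>0$, we have $|\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|$ whenever $\mathbf x,\mathbf x'\in U$.

The second makes probabilities comparable to volumes.

**CONDITION 2.** For some $M_1>0$, the vector $\mathbf X$ has a density $f$ with $M_1^{-1}\le f\le M_1$ on $U$.

The third places enough mass on each side of the median.

**CONDITION 3.** For some $\varepsilon_0>0$ and every $\mathbf x\in U$, the law of $Y$ given $\mathbf X=\mathbf x$ has a density $h(\cdot\mid\mathbf x)$ with $M_1^{-1}\le h(y\mid\mathbf x)\le M_1$ whenever $|y-\theta(\mathbf x)|<\varepsilon_0$.

Put $r=1/(2+d)$, and write $a_n\sim b_n$ when $a_n/b_n$ eventually stays between two positive constants. Fix a compact set $C\subset U$ with nonempty interior. Let $\|\cdot\|_q$ be the norm of $L^q(C)$ for Lebesgue measure, and let $\|\cdot\|_\infty$ be the supremum norm on $C$.

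**THEOREM 1.** *Under Conditions 1–3, if $\delta_n\sim n^{-r}$, then for every $\mathbf x\in U$,*

$$|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|=O_p(n^{-r}).$$

**THEOREM 2.** *Under Conditions 1–3, if $\delta_n\sim(n^{-1}\log n)^r$, then for some $c>0$,*

$$\lim_nP\big(\|\hat\theta_n-\theta\|_\infty\ge c(n^{-1}\log n)^r\big)=0.$$

**THEOREM 3.** *Under Conditions 1–3, if $\delta_n\sim n^{-r}$ and $1\le q<\infty$, then for some $c>0$,*

$$\lim_nP\big(\|\hat\theta_n-\theta\|_q\ge cn^{-r}\big)=0.$$

**REMARK 1.** The upper bound on $h$ in Condition 3 is not used.

**REMARK 2.** The constant in Theorem 3 depends on $q$, as it does in Truong's proof. This cannot be avoided. Take $\mathbf X$ and $Y$ independent and uniform on $U$ and $[-1,1]$, and let $\delta_n=n^{-r}$. By the central limit theorem for sample medians, $n^r\hat\theta_n(\mathbf x)$ has the same nondegenerate normal limit $\xi$ for every $\mathbf x\in U$. Hence the expected volume of $\{\mathbf x\in C:|\hat\theta_n(\mathbf x)|>2cn^{-r}\}$ tends to $\operatorname{vol}(C)P(|\xi|>2c)>0$. That volume is at most $2^{-q}$ whenever $\|\hat\theta_n\|_q<cn^{-r}$, so no single $c$ serves for all $q$.

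## 3. Proofs

Throughout this section, Conditions 1–3 are in force and $\delta=\delta_n$. Set

$$K=M_0+2dM_1^3,\qquad a=v_d/M_1^3,\qquad D_n(\mathbf w)=\sup_{\mathbf x\in B(\mathbf w,\delta^2)}|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|.$$

**PROOF OF THEOREM 1.** We begin with the inequality from which all three theorems follow.

**LEMMA 1.** *Let $\delta<1$, and let the balls $B(\mathbf w_j,2\delta)$, $1\le j\le k$, be disjoint and contained in $U$. If $u_j\ge0$ and $(K+u_j)\delta\le\varepsilon_0$ for each $j$, then*

$$P\big(D_n(\mathbf w_j)>(K+u_j)\delta\text{ for all }j\big)\le\prod_{j=1}^k2\exp(-an\delta^{d+2}u_j^2).$$

**PROOF.** Fix signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$. Let $F$ be the event that for every $j$ there is an $\mathbf x_j\in B(\mathbf w_j,\delta^2)$ with

$$\sigma_j\big[\hat\theta_n(\mathbf x_j)-\theta(\mathbf x_j)\big]>(K+u_j)\delta. \tag{3.1}$$

There are $2^k$ choices of signs, so it is enough to show that $P(F)\le\exp(-an\delta^{d+2}\sum_ju_j^2)$.

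Put $A_j=B(\mathbf w_j,\delta-\delta^2)$, $B_j=B(\mathbf w_j,\delta+\delta^2)$ and $s_j=(2dM_1^3+u_j)\delta$. Define the scores

$$V_j(\mathbf z,y)=\begin{cases}\phantom{-}0&\text{if }\mathbf z\notin B_j,\\ -1&\text{if }\mathbf z\in A_j\text{ and }\sigma_j[y-\theta(\mathbf z)]\le s_j,\\ \phantom{-}1&\text{otherwise.}\end{cases}$$

Suppose that $F$ occurs, and note that $A_j\subset B(\mathbf x_j,\delta)\subset B_j$. At least half of the indices $i\in I_n(\mathbf x_j)$ satisfy $\sigma_jY_i\ge\sigma_j\hat\theta_n(\mathbf x_j)$. By (3.1) and Condition 1, these indices have $\sigma_j[Y_i-\theta(\mathbf X_i)]>s_j$ and therefore score $1$. Indices outside $I_n(\mathbf x_j)$ have $\mathbf X_i\notin A_j$ and score $0$ or $1$. Thus, whether or not $I_n(\mathbf x_j)$ is empty,

$$\sum_{i=1}^nV_j(\mathbf X_i,Y_i)\ge0\quad\text{on }F,\qquad 1\le j\le k. \tag{3.2}$$

Next we bound the mean of $V_j=V_j(\mathbf X,Y)$. Put $p_j=P(\mathbf X\in B_j)$ and $\lambda_j=u_j\delta/M_1$. The shell $B_j\setminus A_j$ occupies a fraction $1-[(1-\delta)/(1+\delta)]^d\le2d\delta$ of the volume of $B_j$. Condition 2 therefore gives

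$$p_j\ge v_d\delta^d/M_1,\qquad P(\mathbf X\in B_j\setminus A_j)\le2dM_1^2\delta\,p_j. \tag{3.3}$$

Since $0\le s_j\le\varepsilon_0$, Condition 3 yields

$$\begin{aligned}P(V_j=-1)&\ge P\big(\mathbf X\in B_j,\ \sigma_j[Y-\theta(\mathbf X)]\le s_j\big)-P(\mathbf X\in B_j\setminus A_j)\\&\ge\big(\tfrac12+s_j/M_1-2dM_1^2\delta\big)p_j=\big(\tfrac12+\lambda_j\big)p_j.\end{aligned}$$

As $P(V_j\ne0)=p_j$, it follows that

$$\lambda_j\le\tfrac12,\qquad EV_j\le-2\lambda_jp_j,\qquad EV_j^2=p_j.$$

Now let $W=\sum_j\lambda_jV_j$. The balls $B_j$ are disjoint, so at most one term is nonzero. Hence $|W|\le\frac12$ and $W^2=\sum_j\lambda_j^2V_j^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$Ee^W\le1+EW+EW^2\le1-\sum_j\lambda_j^2p_j.$$

By (3.2), $\sum_iW(\mathbf X_i,Y_i)\ge0$ on $F$. Markov's inequality, the independence of the observations and (3.3) give

$$P(F)\le(Ee^W)^n\le\exp\Big(-n\sum_j\lambda_j^2p_j\Big)\le\exp\Big(-an\delta^{d+2}\sum_ju_j^2\Big).\qquad\square$$

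When $\delta\sim n^{-r}$, there is a constant $b>0$ with $an\delta^{d+2}\ge b$ for all large $n$. For fixed $\mathbf x\in U$ and $u>0$, Lemma 1 with $k=1$ shows that

$$\limsup_nP\big(|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|>(K+u)\delta\big)\le2e^{-bu^2}.$$

Letting $u\to\infty$ proves Theorem 1. $\square$

**PROOF OF THEOREM 2.** Partition $\mathbf R^d$ into congruent cubes of diameter $\delta^2$, and choose a point of $C$ in each cube that meets $C$. The balls of radius $\delta^2$ about these points cover $C$. Their number is $O(\delta^{-2d})$, which is $o(n^2)$ for the bandwidths of both Theorems 2 and 3. For large $n$, every ball of radius $2\delta$ centered in $C$ lies in $U$. Lemma 1 with $k=1$ and a union bound then give, for large $n$,

$$P\big(\|\hat\theta_n-\theta\|_\infty>(K+u)\delta\big)\le2n^2\exp(-an\delta^{d+2}u^2), \tag{3.4}$$

provided that $u\ge0$ and $(K+u)\delta\le\varepsilon_0$.

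In Theorem 2, $n\delta^{d+2}\sim\log n$. Choose a constant $u$ so that $an\delta^{d+2}u^2\ge3\log n$ for large $n$. The right side of (3.4) is then at most $2/n$, and the theorem follows. $\square$

**PROOF OF THEOREM 3.** Let $b$ be as in the proof of Theorem 1, and define

$$Z_n(\mathbf x)=\min\Big\{\big(\delta^{-1}|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|-K\big)_+,\ \log n\Big\}.$$

Since $\delta\log n\to0$, we may take $u=\log n$ in (3.4), and the right side tends to zero. So, with probability tending to one, $|\hat\theta_n-\theta|\le(K+Z_n)\delta$ throughout $C$. By the triangle inequality in $L^q(C)$, it suffices to show that

$$\lim_nP\big(\|Z_n\|_q^q\ge2\mu\operatorname{vol}(C)\big)=0,\qquad\text{where }\mu=\int_0^\infty2qu^{q-1}e^{-bu^2}\,du<\infty. \tag{3.5}$$

Fix an integer $k\ge1$ and let $n$ be large. If $\mathbf x_1,\dots,\mathbf x_k\in C$ are at mutual distances greater than $4\delta$, then

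$$P\big(Z_n(\mathbf x_j)>u_j\text{ for all }j\big)\le\prod_{j=1}^k2e^{-bu_j^2},\qquad u_1,\dots,u_k\ge0.$$

Indeed, the left side vanishes if some $u_j\ge\log n$, and Lemma 1 applies otherwise. Multiplying by $\prod_jqu_j^{q-1}$ and integrating over $(0,\infty)^k$ gives $E\prod_jZ_n(\mathbf x_j)^q\le\mu^k$.

The remaining $k$-tuples form a subset of $C^k$ of volume at most $\binom k2v_d(4\delta)^d\operatorname{vol}(C)^{k-1}$, and on it the product is at most $(\log n)^{qk}$. By Fubini's theorem,

$$E\|Z_n\|_q^{qk}=\int_{C^k}E\prod_{j=1}^kZ_n(\mathbf x_j)^q\,d\mathbf x_1\cdots d\mathbf x_k\le\big(\mu\operatorname{vol}(C)\big)^k+O\big(\delta^d(\log n)^{qk}\big).$$

The last term tends to zero, so Markov's inequality yields

$$\limsup_nP\big(\|Z_n\|_q^q\ge2\mu\operatorname{vol}(C)\big)\le2^{-k}.$$

The left side does not depend on $k$. Letting $k\to\infty$ proves (3.5). $\square$
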